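\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rank}{\mathrm{rank}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\scs}{\mathrm{scs}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\codim}{\mathrm{codim}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Regular Cover Problem is NP-hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The regular cover problem asks for an acyclic regular grammar with as few productions as possible whose language contains a given finite language. Hetzl and Shadman recently proved that its decision version is NP-complete, for words of length three and also for a binary alphabet. We strengthen both statements. For words of length at most a fixed $\ell$, over an alphabet that is part of the input, we give a polynomial-time $13\ell$-approximation and prove that approximation within $\ell/2-\eps$ is NP-hard for every $\eps>0$. So the best possible ratio is $\Theta(\ell)$ unless $\mathrm{P}=\mathrm{NP}$. For binary languages of total length $n$, with no bound on the word length, we prove that approximation within $2^{(\log n)^{1-\eps}}$ is NP-hard for every $\eps>0$.
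\end{abstract}

\section{Introduction}

Measuring a language by the size of a smallest grammar for it goes back to Gruska~\cite{Gruska}. For finite languages, the number of productions was investigated as a measure by Bucher, Maurer, Culik and Wotschke~\cite{Bucher}. If the grammar may generate finitely many additional words, one obtains the cover complexity of the language, see~\cite{HW}.

Covers arise in proof theory, where proofs with universally quantified cuts are described by acyclic tree grammars~\cite{Hetzl}. Compressing a proof by introducing such cuts calls for a small grammar that covers a given set of terms, and algorithms for this task have been implemented~\cite{EEH17}. The corresponding problem for words is the \emph{regular cover problem}. Eberhard, Ebner and Hetzl~\cite{EEH18} placed it in NP and conjectured that it is NP-complete. Hetzl and Shadman~\cite{HS} proved the conjecture, first for words of length three over an unbounded alphabet and then for a binary alphabet. Their work is the closest to ours. It compares the number of productions with the rank of the language, the least size of a dictionary from which all its words can be composed. The complexity of the rank and of weighted variants was studied in~\cite{Neraud,HRRV}. The question of how well the regular cover problem can be approximated is not addressed in~\cite{HS}.

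In this paper we prove the following, for every $\eps>0$.
\begin{enumerate}
\item On words of length at most $\ell$, a randomized polynomial-time algorithm achieves the expected ratio $13\ell$. For fixed $\ell$ it can be made deterministic (Theorem~\ref{thm.alg}).
\item For every fixed $\ell\geq 3$, approximation within $\ell/2-\eps$ is NP-hard on words of length $\ell$ over an unbounded alphabet. Under the Unique Games Conjecture the factor becomes $\ell-\eps$ (Theorem~\ref{thm.length}).
\item Over the alphabet $\{0,1\}$, approximation within $2^{(\log n)^{1-\eps}}$ is NP-hard, where $n$ is the total length of the words (Theorem~\ref{thm.binary}).
\end{enumerate}
The first two results determine the optimal ratio for bounded word length up to an absolute constant, unless $\mathrm{P}=\mathrm{NP}$. Under the same assumption, the third excludes every constant and every polylogarithmic ratio on two letters. We have no matching upper bound for that case.

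Our lower bounds do not come from the rank, but from the order in which an acyclic grammar has to use its productions. This connects the problem with shortest common supersequences. For these, Jiang and Li~\cite{JL} excluded constant ratios unless $\mathrm{P}=\mathrm{NP}$, and a small power of the logarithm of the number of words unless NP has quasi-polynomial algorithms. We do not use their results. Our first reduction starts from the 2-to-1 Games Theorem~\cite{DKKMS,KMS} and uses a theorem on influences from~\cite{DMR}. The second starts from the hardness of quadratic equations~\cite{DFKRS}. These three results are stated where they are needed.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, take logarithms to base $2$, and denote the empty word by $\lambda$. Input languages are finite nonempty sets of nonempty words, and $\|L\|=\sum_{w\in L}|w|$. The \emph{rank} of $L$ is the least size of a set $Y$ of nonempty words, called \emph{tokens}, with $L\subseteq Y^*$. A \emph{common supersequence} of a set $W$ of words is a word of which every member of $W$ is a (not necessarily contiguous) subsequence. The least length of such a word is $\scs(W)$.

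\begin{definition}[Acyclic Regular Grammar]
A \emph{regular grammar} has a start symbol and finitely many productions $B\to yC$ and $B\to y$, where $B,C$ are nonterminals and the \emph{label} $y$ is a possibly empty terminal word. It is \emph{acyclic} if the nonterminals carry a strict linear order $\prec$ with $B\prec C$ for all productions $B\to yC$.
\end{definition}

\begin{definition}[Regular Cover Problem]
A grammar $G$ \emph{covers} $L$ if $L\subseteq L(G)$. Given $L$, the task is to find an acyclic regular grammar that covers $L$ with the least number of productions. This number is denoted by $\cc(L)$.
\end{definition}

Approximation within $\rho$ is called NP-hard if, given $L$ and $k$, it is NP-hard to distinguish $\cc(L)\leq k$ from $\cc(L)>\rho k$. All reductions are deterministic.

The \emph{production list} of an acyclic regular grammar is the list of its productions sorted by their left-hand sides according to $\prec$, with ties broken arbitrarily.

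\begin{lemma}\label{lem.basic}
\begin{enumerate}[label=(\roman*)]
\item The productions of any derivation form a subsequence of the production list.
\item $\rank(L)\leq\cc(L)$.
\item For finite sets of words $Y_1,\dots,Y_t$, the language $(Y_1\cup\{\lambda\})\cdots(Y_t\cup\{\lambda\})$ has an acyclic regular grammar with at most $t+\sum_i|Y_i|$ productions.
\end{enumerate}
\end{lemma}
\begin{proof}
Left-hand sides increase strictly along a derivation, which gives (i). For (ii), which is \cite[Lemma~3.1]{HS}, take the nonempty labels as tokens. For (iii), take $N_{i-1}\to yN_i$ for $y\in Y_i\cup\{\lambda\}$, with start symbol $N_0$ and with $N_t$ omitted from the right-hand sides.
\end{proof}

In a smallest grammar covering $L$ every production is used in the derivation of some word of $L$. Hence each of its labels is a factor of a word of $L$.

\section{Approximability of the Regular Cover Problem}

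\subsection{Grammar construction}

We first turn a set of tokens into a grammar in such a way that long tokens are cheap.

\begin{lemma}\label{lem.tokens}
Let the words of $L$ have length at most $\ell$, and let $Y$ be a set of tokens with $L\subseteq Y^*$. Then one can construct an acyclic regular grammar that covers $L$ with at most
\[
\ell\Bigl(1+\sum_{y\in Y}\frac1{|y|}\Bigr)
\]
productions.
\end{lemma}
\begin{proof}
For $i\in[\ell]$ let $Y_i$ consist of the tokens whose length divides $i$. In a factorization of $w\in L$, a token $y$ occupies $|y|$ consecutive positions. One of these positions $i$ is a multiple of $|y|$, so $y\in Y_i$. The positions chosen in this way increase along the factorization. Now apply Lemma~\ref{lem.basic}(iii).
\end{proof}

To find good tokens we parse all words by one local rule. This is a simple variant of locally consistent parsing~\cite{MSU} and of recompression~\cite{Jez}.

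\begin{definition}
A \emph{symbol} of level $0$ is a letter. A symbol of level $j+1$ is a nonempty sequence of symbols of level $j$, its \emph{children}. The word spelled by a symbol $s$ is $\val(s)$.

The parse of level $0$ of $w\in L$ is its sequence of letters. Given the parses of level $j$ of all words, color the distinct symbols occurring in them with independent uniform bits. Cut each parse wherever a symbol of color $1$ is immediately followed by a symbol of color $0$. The resulting pieces form the parse of level $j+1$. We stop at level $J=\lfloor\log\ell\rfloor+1$.

A \emph{separator} is a set of symbols that meets every path which starts at a symbol of a parse of level $J$ and descends through children to a letter. Its \emph{cost} is the sum of $1/|\val(s)|$ over its elements $s$.
\end{definition}

\begin{lemma}\label{lem.separator}
The expected minimum cost of a separator is at most $12\,\rank(L)$.
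\end{lemma}
\begin{proof}
Fix a smallest set $Y$ of tokens with $L\subseteq Y^*$. Each $y\in Y$ occurs in a word of $L$. We define a sequence $C_j(y)$ of symbols of level $j$. Let $C_0(y)$ be the sequence of letters of $y$. Cut $C_j(y)$ by the rule above and \emph{discard} the symbols in its first and last piece; these two pieces coincide if there is no cut. The other pieces form $C_{j+1}(y)$.

Whether a cut is made depends only on the two adjacent symbols. By induction, at every occurrence of $y$ in a word of $L$, the sequence $C_j(y)$ appears in the corresponding place of that word's parse of level $j$. A piece that is kept begins with color $0$ and ends with color $1$, so it has at least two symbols. Hence the symbols of $C_j(y)$ spell words of length at least $2^j$, and $C_J(y)$ is empty. Every position of every word of $L$ therefore lies below a discarded symbol. Every descending path is the path to some position, so the discarded symbols, for all $y$ and $j$, form a separator.

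Condition on the colorings of the levels below $j$. Let $s_1,s_2,\dots$ be the distinct symbols of $C_j(y)$ in order of first occurrence. Colors do not decrease within a piece. Thus, if $s_i$ occurs in the first piece, the colors of $s_1,\dots,s_i$ are nondecreasing. This has probability $(i+1)2^{-i}$. The expected number of distinct symbols in the first piece is therefore at most $\sum_{i\geq1}(i+1)2^{-i}=3$. The same holds for the last piece by symmetry. So $y$ contributes at most $\sum_{j\geq0}6\cdot2^{-j}=12$ to the expected cost.
\end{proof}

\begin{theorem}\label{thm.alg}
There is a randomized polynomial-time algorithm that, given a language $L$ with words of length at most $\ell$, returns an acyclic regular grammar covering $L$ whose expected number of productions is at most $13\ell\cdot\cc(L)$. For every fixed $\ell$, a deterministic polynomial-time algorithm achieves the same bound.
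\end{theorem}
\begin{proof}
We may take $\ell$ to be the length of a longest word. Compute the parses. Each level has at most $\|L\|$ symbols. A separator $X$ of minimum cost is a minimum-weight vertex cut in the graph of the child relation, so a maximum flow computation finds one. Expanding the parses of level $J$ until symbols of $X$ are reached shows that $L\subseteq\val(X)^*$. By Lemmas~\ref{lem.tokens}, \ref{lem.separator} and~\ref{lem.basic}(ii), the expected number of productions of the resulting grammar is at most
\[
\ell\,(1+12\,\rank(L))\leq13\ell\cdot\cc(L).
\]
The proof of Lemma~\ref{lem.separator} only needs the colors of each level to be $\ell$-wise independent, given the earlier levels. There are explicit sample spaces of size $\|L\|^{O(\ell)}$ with this property~\cite{ABI}. For fixed $\ell$ we try all choices on all levels and keep the smallest grammar.
\end{proof}

\subsection{Reduction}

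We now show that a ratio linear in $\ell$ cannot be avoided.

\begin{definition}
A \emph{$d$-to-1 game} consists of a bipartite multigraph with sides $V,U$ and no isolated vertices, a probability distribution on its edges, and for every edge $e$ a map $\pi_e:[dR]\to[R]$ under which each element has exactly $d$ preimages. A \emph{labeling} $\sigma$ maps $V$ to $[dR]$ and $U$ to $[R]$. It \emph{satisfies} an edge $e$ between $v\in V$ and $u\in U$ if $\pi_e(\sigma(v))=\sigma(u)$. The \emph{value} of the game is the largest probability with which a labeling satisfies a random edge. Random vertices of $V$ or $U$ are drawn as endpoints of a random edge.
\end{definition}

Let $\mathsf{H}(d)$ be the following statement: for every $\eta>0$ there is an $R$ such that it is NP-hard to distinguish $d$-to-1 games of value at least $1-\eta$ from those of value at most $\eta$. The distribution may be taken to be uniform, since weights can be rounded and replaced by parallel edges. The statement $\mathsf{H}(1)$ is the Unique Games Conjecture~\cite{Khot}.

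\begin{theorem}[2-to-1 Games Theorem~\cite{DKKMS,KMS}]\label{thm.games}
$\mathsf{H}(2)$ holds.
\end{theorem}

We need a stronger form of completeness, which we obtain by the method of Khot and Regev~\cite{KR}.

\begin{lemma}\label{lem.strong}
Assume $\mathsf{H}(d)$. For every $\eta>0$ there is an $R$ such that it is NP-hard to distinguish the following cases, for $d$-to-1 games whose edge probabilities are at least inverse polynomial.
\begin{description}
\item[Yes:] For some labeling, a random $u\in U$ has all its edges satisfied with probability at least $1-\eta$.
\item[No:] The value is at most $\eta$.
\end{description}
\end{lemma}
\begin{proof}
Let $r=\lceil2/\eta^2\rceil$ and take a game given by $\mathsf{H}(d)$ for $\eta_0=\min\{\eta/r,\eta^2/2\}$. Replace $U$ by the set of tuples $(u,e_1,\dots,e_r)$, where the $e_i$ are edges at $u$. For each $i$, join this tuple to the endpoint of $e_i$ in $V$, with the map $\pi_{e_i}$. A random new edge is drawn by choosing $u$, then independent edges $e_1,\dots,e_r$ at $u$, and then a uniform $i$.

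If the old value is at least $1-\eta_0$, give each tuple the label of its vertex $u$. One of its edges is violated with probability at most $r\eta_0\leq\eta$.

Suppose that the old value is at most $\eta_0$, and fix a labeling of the new game. For $i\neq i'$, the labels projected from $V$ along $e_i$ and $e_{i'}$ agree with probability at most $\eta_0$. Indeed, this probability is the expected fraction of old edges satisfied when each $u$ is labeled by projection along a random edge. So the fraction $s$ of satisfied edges at a random tuple has $\mathbb{E}[s^2]\leq1/r+\eta_0\leq\eta^2$, and hence $\mathbb{E}[s]\leq\eta$.
\end{proof}

Let $\Omega$ be a finite set and give $\Omega^R$ the uniform measure. A function $f:\Omega^R\to\mathbb{R}$ has a unique orthogonal decomposition $f=\sum_{S\subseteq[R]}f_S$ in which $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The \emph{low-degree influence} of a coordinate $b$ is
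\[
\Inf_b^{\leq k}(f)=\sum_{S\ni b,\ |S|\leq k}\|f_S\|_2^2 .
\]
Its square root is a seminorm bounded by $\|f\|_2$. We identify sets with their indicator functions. Every set $X$ satisfies $\sum_b\Inf_b^{\leq k}(X)\leq k$. We use the following qualitative form of a theorem of Dinur, Mossel and Regev.

\begin{theorem}[{\cite[Theorem~3.1]{DMR}}]\label{thm.dmr}
Let $T$ be the transition matrix of a symmetric, irreducible and aperiodic Markov chain on $\Omega$, and let $\gamma>0$. There are $\zeta>0$ and $k$ such that the following holds for all $R$. Suppose that $X,X'\subseteq\Omega^R$ have measure at least $\gamma$ and that no $x\in X$, $x'\in X'$ satisfy $\prod_bT(x_b,x'_b)>0$. Then some $b$ has $\Inf_b^{\leq k}(X)\geq\zeta$ and $\Inf_b^{\leq k}(X')\geq\zeta$.
\end{theorem}

The construction below combines erased coordinates with a cyclic shift, as in the tests of Bansal and Khot~\cite{BK} and of Svensson~\cite{Svensson}. Fix $d\in\{1,2\}$, $\ell\geq3$ and $0<\delta<1$. Put $\alpha=\delta/(4\ell)$ and choose an integer $K\geq1/\alpha$ with
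\[
(K+\ell)\Bigl(\frac dK+\frac2{K^2}\Bigr)\leq d+\delta .
\]
Let $\Omega=\Z_K^d\times[K^2]$, and call $(c,i)\in\Omega$ \emph{wild} if $i=1$.

Given a game as in Lemma~\ref{lem.strong}, let $\Sigma=U\times\Omega^R$. The letter $(u,x)$ has weight $\wt(u,x)=\Pr[u]\cdot|\Omega|^{-R}$. Weights of sets and of words are defined by summation, so $\wt(\Sigma)=1$. For $\theta\in\Z_K^{dR}$, an edge $e$ and $b\in[R]$, let $\theta^e_b\in\Z_K^d$ list, in order, the entries of $\theta$ at the positions $\pi_e^{-1}(b)$. We write $\theta+j$ for the result of adding $j$ to every entry.

\begin{definition}
A letter $(u,x)$ \emph{fits} $(v,\theta)$ if there is an edge $e$ between $v$ and $u$ such that each $x_b$ is wild or has first component $\theta^e_b$. Let $W$ be the set of words $a_1\cdots a_\ell$ without equal adjacent letters for which there are $v$ and $\theta$ such that $a_j$ fits $(v,\theta+j)$ for all $j\in[\ell]$.
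\end{definition}

\begin{lemma}\label{lem.yes}
In the Yes case with $\eta\leq K^{-2}$, there are sets $\Sigma_1,\dots,\Sigma_{K+\ell}\subseteq\Sigma$ with
\[
W\subseteq(\Sigma_1\cup\{\lambda\})\cdots(\Sigma_{K+\ell}\cup\{\lambda\})
\qquad\text{and}\qquad
\sum_t\wt(\Sigma_t)\leq d+\delta .
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the labeling. Put $(u,x)$ into $\Sigma_t$ if $u$ has a violated edge, or $x_{\sigma(u)}$ is wild, or $t\bmod K$ is an entry of the first component of $x_{\sigma(u)}$. Then $\wt(\Sigma_t)\leq\eta+K^{-2}+d/K$, which gives the bound on the sum. Let $a_1\cdots a_\ell\in W$ be witnessed by $(v,\theta)$, and let $t\in\{0,\dots,K-1\}$ represent $\theta_{\sigma(v)}$. If $a_j$ fits through a satisfied edge $e$ with endpoint $u$, then $(t+j)\bmod K$ is an entry of $(\theta+j)^e_{\sigma(u)}$. So in all cases $a_j\in\Sigma_{t+j}$.
\end{proof}

\begin{lemma}\label{lem.no}
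If $\eta$ is small enough in terms of $d,\ell,\delta$ only, then in the No case every common supersequence $S$ of $W$ has $\wt(S)\geq(1-\delta)\ell$.
\end{lemma}
\begin{proof}
Suppose that $\wt(S)<(1-\delta)\ell$. Then the set $A$ of letters with fewer than $\ell$ occurrences in $S$ has weight at least $\delta$. Extend $S$ to the right until every letter occurs at least $\ell$ times. Let $p_j(a)$ be the position of the $j$-th occurrence of $a$ in the extension, so that $p_\ell(a)>|S|$ for $a\in A$. Define
\[
H(j,\tau)=\{a\in A: p_j(a)\geq\tau\}.
\]
For $B\subseteq\Sigma$ and $u\in U$ we write $B^u=\{x:(u,x)\in B\}$.

\emph{Step 1: words that $S$ omits.}
For $v\in V$ let $\nu_v$ be the distribution of $(u,x)$, where $u$ is the other endpoint of a random edge at $v$ and $x$ is uniform. The average of $\nu_v$ over a random $v$ is $\wt$. Call $v$ \emph{heavy} if $\nu_v(A)\geq\delta/2=2\ell\alpha$. A random $v$ is heavy with probability at least $\delta/2$.

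Fix a heavy $v$. As $\tau$ grows, $H(j,\tau)$ shrinks from $A$ to $\emptyset$ one letter at a time, and each letter has $\nu_v$-measure at most $1/K\leq\alpha$. So there are $\tau_1,\dots,\tau_\ell$ with
\[
(2j-1)\alpha\leq\nu_v(H(j,\tau_j))\leq2j\alpha .
\]
Let $A_1=H(1,\tau_1)$ and $A_j=H(j,\tau_j)\setminus H(j-1,\tau_{j-1})$ for $2\leq j\leq\ell$. Then $\nu_v(A_j)\geq\alpha$.

Consider any word $a_1\cdots a_\ell$ with $a_j\in A_j$. For $j<\ell$ we have $p_j(a_{j+1})<\tau_j\leq p_j(a_j)$. In particular, adjacent letters are distinct. Suppose that the word occurs in $S$ at positions $t_1<\dots<t_\ell$. Clearly $t_1\geq p_1(a_1)$. If $t_j\geq p_j(a_j)$, then $t_{j+1}>p_j(a_{j+1})$ and hence $t_{j+1}\geq p_{j+1}(a_{j+1})$. We arrive at $t_\ell\geq p_\ell(a_\ell)>|S|$, which is impossible. So no such word belongs to $W$.

Consequently, for every $\theta$ there is a $j$ such that no letter of $A_j$ fits $(v,\theta+j)$. Thus for one of the sets $A_j$, which we call $B_v$, the set
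\[
Z_v=\{\theta:\text{no letter of $B_v$ fits }(v,\theta)\}
\]
has measure at least $1/\ell$.

\emph{Step 2: a common influential coordinate.}
Define a Markov chain $T$ on $\Omega$ as follows. From $(c,i)$ choose $i'$ uniformly. If $i=i'=1$ choose $c'$ uniformly, and otherwise put $c'=c$. Then move to $(c',i')$. This chain is symmetric, irreducible and aperiodic. Let $\zeta,k$ be given by Theorem~\ref{thm.dmr} for $\gamma=\alpha/2$. They do not depend on $\eta$ or $R$.

Call an edge $e$ between a heavy $v$ and $u$ \emph{good} if $B_v^u$ has measure at least $\alpha/2$. Since $\nu_v(B_v)\geq\alpha$, a random edge is good with probability at least $\alpha\delta/4$. For a good edge, let $X\subseteq\Omega^R$ consist of those $x$ whose first components are $\theta^e_1,\dots,\theta^e_R$ for some $\theta\in Z_v$. It has the same measure as $Z_v$. If $x\in X$ comes from $\theta$ and $\prod_bT(x_b,x'_b)>0$, then $(u,x')$ fits $(v,\theta)$, so $x'\notin B_v^u$. By Theorem~\ref{thm.dmr} there is a $b$ with
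\begin{equation}\label{eq.inf}
\Inf_b^{\leq k}(B_v^u)\geq\zeta
\qquad\text{and}\qquad
\sum_{h\in\pi_e^{-1}(b)}\Inf_h^{\leq dk}(Z_v)\geq\Inf_b^{\leq k}(X)\geq\zeta .
\end{equation}
For the comparison of $Z_v$ with $X$, note that a set of positions meeting at most $k$ fibers of $\pi_e$ has at most $dk$ elements.

\emph{Step 3: a labeling.}
For heavy $v$ let $\mathcal{L}_v=\{h:\Inf_h^{\leq dk}(Z_v)\geq\zeta/d\}$. It has at most $s_1=d^2k/\zeta$ elements. For $u\in U$ let $\mathcal{L}_u$ be the set of all $b$ such that $\Inf_b^{\leq k}(Y)\geq\zeta$ for some set $Y$ of the form $H(j,\tau)^u\setminus H(j',\tau')^u$. Every $B_v^u$ has this form.

We bound $|\mathcal{L}_u|$ by discretizing the thresholds, as is done for orderings in~\cite{GMR}. For fixed $j$ the sets $H(j,\tau)^u$ are nested. We can therefore select at most $8/\zeta+1$ of them such that each of the others differs from a selected one in measure at most $\zeta/8$. Each $Y$ then differs in measure at most $\zeta/4$ from a difference $Y'$ of two selected sets. So $\|Y-Y'\|_2\leq\sqrt\zeta/2$, and $\Inf_b^{\leq k}(Y)\geq\zeta$ implies $\Inf_b^{\leq k}(Y')\geq\zeta/4$. Hence
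\[
|\mathcal{L}_u|\leq s_2=\ell^2(8/\zeta+1)^2\cdot4k/\zeta .
\]
Label each vertex independently with a uniform element of its list, or arbitrarily if the list is empty or undefined. By~\eqref{eq.inf}, each good edge is satisfied with probability at least $1/(s_1s_2)$. So the value is at least $\alpha\delta/(4s_1s_2)$. This number depends only on $d,\ell,\delta$, and any smaller $\eta$ gives a contradiction.
\end{proof}

It remains to remove the weights and to make labels of length at least two useless.

\begin{theorem}\label{thm.length}
Let $\ell\geq3$ and $\eps>0$ be fixed. On languages whose words have length $\ell$, with the alphabet part of the input, the Regular Cover Problem is NP-hard to approximate within $\ell/2-\eps$. If the Unique Games Conjecture holds, it is NP-hard to approximate within $\ell-\eps$.
\end{theorem}
\begin{proof}
We show that $\mathsf{H}(d)$ implies hardness within $\ell/d-\eps$. Together with Theorem~\ref{thm.games} this gives both claims. Choose $\delta$ with $(1-\delta)^2\ell/(d+2\delta)>\ell/d-\eps$. Then choose $\eta$ as required by Lemmas~\ref{lem.yes} and~\ref{lem.no}, and construct $W$ from a game given by Lemma~\ref{lem.strong}. Let $w_0$ be the least weight of a letter, and put
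\[
M=\Bigl\lceil\frac{\ell}{\delta w_0^2}+\frac{(K+\ell)(|\Sigma|+1)}{\delta}\Bigr\rceil .
\]
Introduce $\lceil M\wt(a)\rceil$ copies of every letter $a$. Let $L$ consist of all words obtained from words of $W$ by replacing each occurrence of a letter by any of its copies. Since $\ell,K,R$ are constants and $1/w_0$ is polynomial, $L$ can be computed in polynomial time.

In the Yes case, apply Lemma~\ref{lem.basic}(iii) to the sets of copies of the letters in the $\Sigma_t$ of Lemma~\ref{lem.yes}. This gives
\[
\cc(L)\leq(d+\delta)M+(K+\ell)(|\Sigma|+1)\leq(d+2\delta)M .
\]

In the No case we claim that $\cc(L)\geq(1-\delta)^2\ell M$. Take a smallest grammar covering $L$. We may assume that it has at most $\ell M$ productions. Choose one copy of each letter uniformly and independently. A label of length at least two begins with copies of two different letters. So it consists of chosen copies with probability at most $(Mw_0)^{-2}$. With probability at least $1-\ell/(Mw_0^2)\geq1-\delta$ this happens for no such label.

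Form $S\in\Sigma^*$ by going through the production list and writing $a$ whenever the label is the chosen copy of $a$. Each production contributes at most $1/M$ to $\mathbb{E}[\wt(S)]$. In the event just described, the words of $W$ written in the chosen copies are derived with labels of length at most one. Then $S$ is a common supersequence of $W$ by Lemma~\ref{lem.basic}(i). Lemma~\ref{lem.no} now yields
\[
\cc(L)/M\geq\mathbb{E}[\wt(S)]\geq(1-\delta)^2\ell .\qedhere
\]
\end{proof}

\section{Inapproximability of the Regular Cover Problem for Fixed Alphabet}

In this section we first show that binary covers simulate common supersequences up to a logarithmic factor. We then produce a gap that is much larger than this loss. The notation is independent of the previous section.

\subsection{Binary Encoding}

Following~\cite{HS}, we encode a letter by so many repetitions of a marker that one of them must lie inside a label. To keep a label from reaching into the next letter, we separate the letters by a \emph{tag}. All tags together can be generated cheaply bit by bit, but there are too many of them to be stored in labels.

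\begin{lemma}\label{lem.binary}
Given a language $W$ over any alphabet, with $m=\|W\|$, one can construct in polynomial time a language $L\subseteq\{0,1\}^+$ such that
\[
\scs(W)\leq\cc(L)\leq(2\lceil\log2m\rceil+2)\cdot\scs(W).
\]
\end{lemma}
\begin{proof}
Let $r=\lceil\log2m\rceil$. Introduce $m$ new symbols, the tags. Give every tag and every letter occurring in $W$ its own string $b_1\cdots b_r$ of bits, and let the \emph{marker} of such a symbol $s$ be
\[
\mu_s=110\,b_10\,b_20\cdots b_r0 .
\]
In a concatenation of markers, $11$ occurs only at the beginning of a marker. So every occurrence of a marker in it is one of the concatenated markers. Let $L$ consist of the words
\[
\mu_{a_1}^m\,\mu_\tau\,\mu_{a_2}^m\,\mu_\tau\cdots\mu_{a_t}^m\,\mu_\tau
\qquad(a_1\cdots a_t\in W,\ \tau\text{ a tag}).
\]

For the upper bound, let $s_1\cdots s_n$ be a shortest common supersequence of $W$. Then $L$ is contained in the product, over $i=1,\dots,n$, of the languages $\{\lambda\}\cup\mu_{s_i}^m110\{00,10\}^r$. Each of these takes $2r+2$ productions: one for skipping it, one with label $\mu_{s_i}^m110$, and two for each bit.

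For the lower bound, suppose that a smallest grammar covering $L$ has fewer than $\scs(W)\leq m$ productions. Each label is a factor of a word of $L$, so it contains the marker of at most one tag. Hence there is a tag $\tau$ whose marker occurs in no label. Form $S$ by going through the production list and writing, for each label that contains the marker of a letter, the first such letter.

Let $a_1\cdots a_t\in W$ and take a derivation of its encoding with the tag $\tau$. It uses fewer than $m$ productions. So in each block $\mu_{a_i}^m$ some marker lies inside a single label. This label contains no marker from another block, since it would then contain $\mu_\tau$. The $t$ blocks thus yield $t$ different productions, in the order of the derivation, which contribute $a_1,\dots,a_t$ to $S$. By Lemma~\ref{lem.basic}(i), $S$ is a common supersequence of $W$. But $|S|<\scs(W)$, a contradiction.
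\end{proof}

\subsection{Reduction}

We reduce from the following result of Dinur, Fischer, Kindler, Raz and Safra.

\begin{theorem}[\cite{DFKRS}]\label{thm.qs}
For every $0<\beta<1$ there is a constant $D$ for which the following is NP-hard. Given $N$ equations of degree at most two, each in at most $D$ variables, over a field $\F$ with $q$ elements, where $\log q=\Theta((\log N)^\beta)$, distinguish systems that have a solution from systems in which every assignment satisfies at most a fraction $2/q$ of the equations.
\end{theorem}

Our plan is to let each part of the supersequence describe a translate of a solution. A word runs through all translates of a test for one equation. By waiting for the right moment to start, it can then stay in step with the supersequence. The use of a whole family of correct proofs for a covering problem is in the spirit of Feige and Kilian~\cite{FK}.

After adding dummy variables, each equation $e$ reads $P_e(x_{e,1},\dots,x_{e,D})=0$ with $D$ distinct variables. Put $\Delta=\binom{D+2}2$ and $k=3D+1+\Delta$. Let $\Pol$ be the vector space of polynomials over $\F$ of degree at most two in $k$ variables.

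\begin{definition}
A \emph{test} is a pair $\omega=(e,M)$, where $e$ is an equation and $M\in\F^{k\times D}$ has the identity matrix as its first $D$ rows. Let $U_\omega$ be the column space of $M$. For $c\in\F^k$ put
\begin{align*}
V(\omega,c)&=\{c-Mt: t\in\F^D,\ P_e(t)=0\},\\
I(\omega,c)&=\{f\in\Pol:\text{the polynomial $f(c-Mt)$ in $t$ is a scalar multiple of }P_e(t)\}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem.algebra}
\begin{enumerate}[label=(\roman*)]
\item If $X\subseteq\F^k$ is a subspace of dimension at most $2D+1$, then $U_\omega\cap X\neq\{0\}$ for at most a fraction $q^{-\Delta}$ of all tests.
\item $I(\omega,c)$ is a subspace of $\Pol$ of codimension at most $\Delta$, and its set of common zeros is $V(\omega,c)$.
\item If $U_\omega\cap U_{\omega'}=\{0\}$, then $I(\omega,c)+I(\omega',c')$ has codimension at most $1$. If the codimension is $1$, then $V(\omega,c)$ meets $V(\omega',c')$.
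\end{enumerate}
\end{lemma}
\begin{proof}
(i) A fixed nonzero vector lies in $U_\omega$ with probability at most $q^{-(k-D)}$. Take the union bound over $X$.

(ii) The subspace $I(\omega,c)$ contains the kernel of the linear map $f\mapsto f(c-Mt)$, whose range has dimension at most $\Delta$. Its members vanish on $V(\omega,c)$. It contains all affine functions that vanish on $c+U_\omega$, and it contains $y\mapsto P_e(c_1-y_1,\dots,c_D-y_D)$. So there are no other common zeros.

(iii) Choose a linear projection $\rho$ onto $U_{\omega'}$ that vanishes on $U_\omega$, and let $\phi(y)=c'+\rho(y-c')$. This affine map is the identity on $c'+U_{\omega'}$ and has a constant value $y_0$ on $c+U_\omega$. If $f\in\Pol$ and $f(y_0)=0$, then $f\circ\phi\in I(\omega,c)$ and $f-f\circ\phi\in I(\omega',c')$. So the sum contains the hyperplane $\{f:f(y_0)=0\}$. If it equals this hyperplane, then $y_0\in V(\omega,c)\cap V(\omega',c')$ by (ii).
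\end{proof}

Let $n_{x,i}$ be the number of equations $e$ with $x_{e,i}=x$, and let $\Lambda=N|\Pol|/q$. We use three kinds of \emph{items}, with integer weights:
\begin{itemize}
\item $(x,i,s)$ of weight $n_{x,i}|\Pol|/q$, for $s\in\F$ and all $x,i$ with $n_{x,i}>0$;
\item each polynomial $f\in\Pol$, of weight $N$;
\item one item $\#$ of weight $\Lambda$.
\end{itemize}
For a test $\omega=(e,M)$ and $c\in\F^k$ let
\[
\Gamma(\omega,c)=\{(x_{e,i},i,c_i):i\in[D]\}\cup I(\omega,c)\cup\{\#\}.
\]

\begin{lemma}\label{lem.decode}
Let $K\geq1$ and $q\geq16K^3$. Let $T$ be a set of items of weight at most $K\Lambda$. Suppose that for at least a fraction $1/K$ of the tests $\omega$ there is a $c_\omega$ with $\Gamma(\omega,c_\omega)\subseteq T$. Then some assignment satisfies at least a fraction $(16DK)^{-(4D+3)}$ of the equations.
\end{lemma}
\begin{proof}
Let $Q$ be the set of these tests, and write $I_\omega=I(\omega,c_\omega)$ and $V_\omega=V(\omega,c_\omega)$. In Steps 1 and 2, tests are drawn uniformly and independently from $Q$. For this distribution Lemma~\ref{lem.algebra}(i) holds with the bound $Kq^{-\Delta}$.

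\emph{Step 1: many pairs meet.}
Let $\nu$ be the distribution of a uniform element of $I_\omega$ for a random $\omega$. It is supported on the polynomials in $T$, of which there are at most $K|\Pol|/q$. By the Cauchy--Schwarz inequality,
\[
\frac qK\leq|\Pol|\sum_f\nu(f)^2
=\mathbb{E}\,\frac{|\Pol|\,|I_\omega\cap I_{\omega'}|}{|I_\omega|\,|I_{\omega'}|}
=\mathbb{E}\,q^{\codim(I_\omega+I_{\omega'})}.
\]
Let $\gamma=\Pr[V_\omega\cap V_{\omega'}\neq\emptyset]$. By Lemma~\ref{lem.algebra}, the pairs with $U_\omega\cap U_{\omega'}\neq\{0\}$ contribute at most $Kq^{-\Delta}q^\Delta=K$ to the last expectation, and the others at most $1+q\gamma$. Since $1+K\leq q/(2K)$, we get $\gamma\geq1/(2K)$.

\emph{Step 2: a common point.}
Draw three tests and index their data by $1,2,3$. By convexity, $V_3$ meets both $V_1$ and $V_2$ with probability at least $\gamma^2\geq1/(4K^2)$. Each of the conditions
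\[
U_1\cap U_2=\{0\},\qquad U_3\cap\bigl(U_1+U_2+\F(c_1-c_2)\bigr)=\{0\}
\]
fails with probability at most $Kq^{-\Delta}\leq1/(16K^2)$. So with probability at least $1/(8K^2)$ both hold and there are $y\in V_1\cap V_3$ and $y'\in V_2\cap V_3$. The second condition forces $y-y'=0$. By the first, $y$ is then the only point of $V_1\cap V_2$. Fixing the first two tests suitably, we obtain one point $y$ that lies in $V_\omega$ for at least a fraction $1/(8K^2)$ of $Q$. Call an equation \emph{good} if it belongs to a test $\omega\in Q$ with $y\in V_\omega$. All equations have the same number of tests, so at least a fraction $1/(8K^3)$ of them are good.

\emph{Step 3: an assignment.}
Let $Z_{x,i}=\{s-y_i:(x,i,s)\in T\}$, where $y_i$ is the $i$-th coordinate of $y$. For a good equation $e$ we have $y=c_\omega-Mt$ with $P_e(t)=0$. Here $t_i=(c_\omega)_i-y_i\in Z_{x_{e,i},i}$ for all $i\in[D]$. The bound on the weight of $T$ gives
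\[
\frac1N\sum_e\sum_{i}|Z_{x_{e,i},i}|=\frac1N\sum_{x,i}n_{x,i}|Z_{x,i}|\leq K .
\]
By Markov's inequality, at least a fraction $1/(16K^3)$ of all equations are good and have $|Z_{x_{e,i},i}|\leq16K^4$ for all $i$. Assign to each $x$, independently, a uniform element of the union of those $Z_{x,i}$ that have at most $16K^4$ elements, or $0$ if this union is empty. The expected fraction of satisfied equations is at least
\[
\frac1{16K^3}\,(16DK^4)^{-D}\geq(16DK)^{-(4D+3)}.\qedhere
\]
\end{proof}

We now arrange the sets $\Gamma(\omega,c)$ into words. Give every item as many private letters as its weight, and fix a linear order on all letters. For a set $\Gamma$ of items, let $\langle\Gamma\rangle$ be the word that lists their letters in this order. Its length is the weight of $\Gamma$, and it is a subsequence of $\langle\Gamma'\rangle$ whenever $\Gamma\subseteq\Gamma'$.

Let $p$ be the characteristic of $\F$ and $h=k\log_pq$. Identify the additive group $\F^k$ with $\Z_p^h$, and write $\bar b\in\F^k$ for the reduction of $b\in\Z^h$ modulo $p$. Order the boxes
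\[
B=\{0,\dots,hp-1\}^h,\qquad B'=\{0,\dots,(h+1)p-1\}^h
\]
lexicographically, and note that $|B'|=(1+1/h)^h|B|\leq3|B|$. Let $W$ consist of the words
\[
w_\omega=\prod_{b\in B}\langle\Gamma(\omega,\bar b)\rangle\qquad(\omega\text{ a test}).
\]
We call the $|B|$ factors of this product the \emph{blocks} of $w_\omega$.

\begin{lemma}\label{lem.gap}
Let $g=\lfloor q^{1/(8D)}\rfloor$ and let $q$ be large enough in terms of $D$.
\begin{enumerate}[label=(\roman*)]
\item If the system has a solution, then $\scs(W)\leq3(D+2)\Lambda|B|$.
\item If every assignment satisfies at most a fraction $2/q$ of the equations, then $\scs(W)>g\Lambda|B|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $z$ be a solution. For $y\in\F^k$ let $T_y$ consist of all items $(x,i,y_i+z(x))$, all $f\in\Pol$ with $f(y)=0$, and $\#$. Its weight is $(D+2)\Lambda$. We show that $S=\prod_{b\in B'}\langle T_{\bar b}\rangle$ is a common supersequence.

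Let $\omega=(e,M)$ and $t=(z(x_{e,1}),\dots,z(x_{e,D}))$. For any $c$, the point $y=c-Mt$ lies in $V(\omega,c)$ and satisfies $c_i=y_i+z(x_{e,i})$ for $i\in[D]$. Hence $\Gamma(\omega,c)\subseteq T_{c-Mt}$. Choose $s\in\{0,\dots,p-1\}^h$ with $\bar s=-Mt$. The map $b\mapsto b+s$ sends $B$ into $B'$ and preserves the order. The block of $w_\omega$ at $b$ is a subsequence of the factor of $S$ at $b+s$. So $w_\omega$ is a subsequence of $S$.

(ii) Suppose that $S$ is a common supersequence of length at most $g\Lambda|B|$. Cut it after every $2g\Lambda$ letters. This makes at most $|B|/2$ cuts and at most $|B|$ segments. Fix an embedding of each $w_\omega$ in $S$. A cut splits at most one of its blocks, so at least $|B|/2$ of them lie within single segments. Every block has length at least $\Lambda$ because of the item $\#$, so a segment holds at most $2g$ blocks of $w_\omega$. Therefore at least $|B|/(4g)$ segments hold a block of $w_\omega$.

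By averaging, one segment holds a block of $w_\omega$ for at least a fraction $1/(4g)$ of the tests. Let $T$ be the set of items all of whose letters occur in this segment. Its weight is at most $2g\Lambda$. For large $q$, Lemma~\ref{lem.decode} applies with $K=4g$. It gives an assignment that satisfies at least a fraction $(64Dg)^{-(4D+3)}$ of the equations. Since $g^{4D+3}\leq q^{7/8}$, this exceeds $2/q$ for large $q$, a contradiction.
\end{proof}

\begin{theorem}\label{thm.binary}
For every $\eps>0$, the Regular Cover Problem over the alphabet $\{0,1\}$ is NP-hard to approximate within $2^{(\log n)^{1-\eps}}$, where $n=\|L\|$.
\end{theorem}
\begin{proof}
We may assume $\eps<1$. Apply Theorem~\ref{thm.qs} with $\beta=1-\eps/2$. Systems of bounded size can be decided directly, so let $N$ be large. Construct $W$ as above, and let $L$ be given by Lemma~\ref{lem.binary}.

Since $D$ and $k$ are constants, the number of tests and the number of letters are at most $Nq^{O(1)}$. Moreover $h=O(\log q)$, so
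\[
|B|=h^hq^k=2^{O(\log q\,\log\log q)}=N^{o(1)} .
\]
Thus $W$ and $L$ are constructed in polynomial time. In particular $\log\|W\|$ and $\log n$ are $O(\log N)$.

Put $k_0=(2\lceil\log2\|W\|\rceil+2)\cdot3(D+2)\Lambda|B|$. By Lemmas~\ref{lem.binary} and~\ref{lem.gap}, a solvable system gives $\cc(L)\leq k_0$. In the other case,
\[
\frac{\cc(L)}{k_0}>\frac{g}{O(\log N)}=2^{\Omega((\log N)^{1-\eps/2})}.
\]
For large $N$ this is greater than $2^{(\log n)^{1-\eps}}$.
\end{proof}

\end{document}
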